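# $(1+\eta)$-Optimal Gaussian Input Perturbation for Private Range Queries in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm that designs and samples correlated Gaussian noise for differentially private range queries. Its input is a set of $n$ public locations in a fixed dimension, a list of $m$ axis-parallel boxes, and arbitrary variance targets for single boxes or groups of boxes. With high probability it returns an input perturbation that meets every target at a privacy cost within a factor $1+\eta$ of the best matrix mechanism. It uses $(m+n)\cdot\mathrm{poly}(1/\eta,\log(m+n))$ operations on real numbers, although the optimum is defined by a semidefinite program with $\Theta(n^2)$ variables. The release is unbiased, consistent and statistically transparent.

The result follows from a boosting theorem for general linear queries. Any matrix mechanism with sparse factors of total size $L$, whose cost is within a factor $\kappa$ of optimal, can be converted into a $(1+\eta)$-optimal input perturbation in time $\tilde O(L)\cdot\mathrm{poly}(\kappa/\eta)$. The theorem also gives nearly linear time for the node counts of a fixed number of overlapping hierarchies of arbitrary shape.

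## 1 Introduction

This paper studies how to release a list of linear queries privately when each query has its own accuracy requirement. The standard example is the U.S. Decennial Census [1]. Counts are published along a geographic hierarchy, the spine, and also for regions that cut across it, such as voting districts [9]. The agency fixes accuracy targets and a privacy budget, and the designer must find noise that respects both.

Dharangutte, Gao, Gong and Wang [11] proposed adding correlated Gaussian noise to the input for this task. The answers are then unbiased, consistent with one another, and have a known distribution. Their Cascade Sampling algorithm gives all nodes of a binary tree the same variance in linear time. They leave unequal targets, non-binary trees and the privacy analysis of two-dimensional queries to future work. They also point out that the general alternative, optimizing the covariance numerically [29], can be expensive. Three requirements are in tension here.

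**Fine-grained utility control:** The queries and their targets are supplied from outside. They need not have any symmetry or fit into one hierarchy.

**Optimal use of the budget:** The privacy cost should be close to the least possible for the given instance. Even a constant factor matters to an agency deciding whether its targets are affordable.

**Efficient implementation:** Designing and sampling the noise should take time close to the number of cells plus the number of queries. For millions of cells, even storing a covariance matrix is impractical.

Semidefinite programming meets the first two requirements. Tree and wavelet mechanisms meet the first and the third. Explicit optimal mechanisms meet the last two, for structured workloads such as marginals and complete trees [20, 21, 30].

We show that all three can be met together for orthogonal range queries in any fixed dimension, on any set of locations and with any targets. With probability $1-\beta$, our algorithm finds an input perturbation within a factor $1+\eta$ of the best matrix mechanism, in time
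$$(m+n)\cdot\mathrm{poly}\Big(\tfrac1\eta,\ \log\tfrac{m+n}{\beta}\Big)$$
(Theorem 3.8). The workload matrix can have $mn$ nonzero entries and the covariance has $n^2$ entries. Neither is written down. The same bound holds for a fixed number of overlapping hierarchies when each query combines polylogarithmically many nodes (Theorem 3.9).

Both results follow from Theorem 3.4, which applies to any linear workload. It turns a sparse mechanism that is within a factor $\kappa$ of optimal into a $(1+\eta)$-optimal one. The loss $\kappa$ moves from the privacy cost into the running time. Classical tree mechanisms have polylogarithmic $\kappa$ for any targets, so they serve as starting points.

The algorithm maintains weights on the accuracy and privacy constraints. The best covariance for given weights is a geometric mean of two matrices, which can be arbitrarily ill conditioned. Our main observation is that, in the coordinates of the starting mechanism, we can add a small part of each matrix to the other, and a small part of their diagonal to both. This barely changes the optimum. It makes the mean well conditioned, and it reduces sampling to linear systems that coordinate descent solves in nearly linear time. Trial samples then reveal which weights to raise.

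The results are theoretical. They are stated in the real-arithmetic model, and the exponents in the running time are large.

## 2 Problem Formulation

The confidential data is a vector $x\in\mathbb R^n$. Two data vectors are neighbors if their $\ell_1$ distance is at most one. The public workload $W\in\mathbb R^{m\times n}$ has nonzero rows $w_1^\top,\dots,w_m^\top$. A *correlated input perturbation* with covariance $\Sigma\succ0$ releases
$$W(x+z),\qquad z\sim\mathcal N(0,\Sigma).$$
It has the three statistical properties asked for in [11]. It is *unbiased*, since its mean is $Wx$. It is *consistent*, since it is the exact answer on the table $x+z$. It is *statistically transparent* [16], since its law $\mathcal N(Wx,W\Sigma W^\top)$ is public up to $x$.

### 2.1 Definitions

**Definition 2.1 (Targets).** A system of targets is a partition $\mathcal G$ of the queries into groups, together with weights $c_j>0$. Put
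$$\mathsf{err}(\Sigma)=\max_{G\in\mathcal G}\ \sum_{j\in G}c_j\,w_j^\top\Sigma w_j .$$
The covariance $\Sigma$ *meets the targets* if $\mathsf{err}(\Sigma)\le1$.

A variance bound $t_j$ on one query is a singleton group with $c_j=1/t_j$. A bound $t$ on the mean squared error of a group $G$ has $c_j=1/(t|G|)$. Total squared error corresponds to a single group. A query that is subject to several targets is listed several times.

**Definition 2.2 (Privacy cost).** Put $\mathsf{cost}(\Sigma)=\max_i(\Sigma^{-1})_{ii}$. The *optimal cost* is
$$\Gamma=\inf\{\mathsf{cost}(\Sigma):\mathsf{err}(\Sigma)\le1\}=\inf_{\Sigma\succ0}\ \mathsf{err}(\Sigma)\,\mathsf{cost}(\Sigma).$$

By convexity, $\mathsf{cost}(\Sigma)$ is the largest value of $y^\top\Sigma^{-1}y$ over $\|y\|_1\le1$. It determines the privacy of $x+z$ exactly [4, 29]. If $\mathsf{cost}(\Sigma)=\mu^2$, then $x+z$ is $(\varepsilon,\delta)$-differentially private if and only if $\delta\ge\delta_\mu(\varepsilon)$, where
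$$\delta_\mu(\varepsilon)=\Phi\Big(\frac\mu2-\frac\varepsilon\mu\Big)-\exp(\varepsilon)\,\Phi\Big(-\frac\mu2-\frac\varepsilon\mu\Big)$$
is increasing in $\mu$ and $\Phi$ is the standard normal distribution function. It also satisfies $(\mu^2/2)$-zero-concentrated differential privacy (zCDP) [6].

**Definition 2.3 (Matrix mechanism [14, 24]).** Let $W=RA$, where $R\in\mathbb R^{m\times N}$ has rows $r_j^\top$ and $A\in\mathbb R^{N\times n}$ has columns $a_i$. The matrix mechanism releases $R(Ax+\sigma g)$ with $g$ standard normal. Its privacy cost is $\max_i\|a_i\|^2/\sigma^2$. For the largest $\sigma$ that meets the targets, this cost is
$$\Gamma(R,A)=\Big(\max_{G}\sum_{j\in G}c_j\|r_j\|^2\Big)\Big(\max_i\|a_i\|^2\Big).$$
The *size* of the factorization is $L=m+n+N+\mathrm{nnz}(R)+\mathrm{nnz}(A)$, where $\mathrm{nnz}$ counts nonzero entries.

**Remark 2.4.** It is well known that $\Gamma=\inf_{RA=W}\Gamma(R,A)$; Appendix A.1 recalls the argument. So $\Gamma$ is also the optimum over all matrix mechanisms, including inconsistent ones. For singleton groups with unit weights, $\sqrt\Gamma$ is the factorization norm $\gamma_2(W)$.

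We charge unit time for arithmetic, comparisons, square roots, exponentials and logarithms of real numbers, and for drawing a uniform index or a standard normal variable. A *linear circuit* is a straight-line program in which each gate forms a fixed linear combination of two earlier values. Reversing the wires of a circuit for a matrix $F$ gives a circuit for $F^\top$ of the same order of size.

## 3 Correlated input perturbation mechanism

This section defines the covariance, gives the algorithm, and states its privacy and utility guarantees. All proofs are in Appendix A.

### 3.1 Correlation matrix

Start from a factorization $W=RA$. Multiply $r_j$ by $\sqrt{c_j}$, and then rescale $R$ and $A$ so that both factors in $\Gamma(R,A)$ equal one. In this *normalized instance*,
$$c_j=1,\qquad \sum_{j\in G}\|r_j\|^2\le1\ \ (G\in\mathcal G),\qquad \|a_i\|\le1\ \ (i\le n).\tag{1}$$
Normalization divides $\mathsf{err}$ by $\Gamma(R,A)$ and does not affect $\mathsf{cost}$. Since $\Sigma$ can be rescaled, the normalized instance satisfies
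$$\gamma:=\inf_{\Sigma\succ0}\max\{\mathsf{err}(\Sigma),\mathsf{cost}(\Sigma)\}=\sqrt{\Gamma/\Gamma(R,A)}\le1,\tag{2}$$
where $\Gamma$ and $\Gamma(R,A)$ refer to the original instance.

There is one constraint for each group and one for each cell. Let $E=\mathcal G\sqcup\{1,\dots,n\}$ index them. Fix $0<\alpha\le1/200$.

**Definition 3.1.** For a probability vector $\lambda$ on $E$, define the $N\times N$ matrices
$$S_R=\sum_G\lambda_G\sum_{j\in G}r_jr_j^\top,\qquad S_A=\sum_i\lambda_i\,a_ia_i^\top,\qquad D=\mathrm{diag}(S_R+S_A)+\tfrac1NI,$$
$$M_R=S_R+\alpha^2(S_A+D),\qquad M_A=S_A+\alpha^2(S_R+D).$$
Let $C_\lambda$ be the positive definite solution of $C_\lambda M_RC_\lambda=M_A$, namely
$$C_\lambda=M_R^{-1/2}\big(M_R^{1/2}M_AM_R^{1/2}\big)^{1/2}M_R^{-1/2}.$$

Think of $C_\lambda$ as the covariance of noise added to $Ax$. Query $j$ then has variance $r_j^\top C_\lambda r_j$, and cell $i$ has privacy cost $a_i^\top C_\lambda^{-1}a_i$. The next result says that these quantities are nearly optimal on average, and that none is very large.

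**Proposition 3.2.** *In the normalized instance, every $\lambda$ satisfies*
$$\alpha I\preceq C_\lambda\preceq\alpha^{-1}I\qquad\text{and}\qquad \mathrm{tr}(S_RC_\lambda)+\mathrm{tr}(S_AC_\lambda^{-1})\le\gamma+5\alpha .$$

### 3.2 Boosted Sampling algorithm

We sample from $C_\lambda$ without forming it. For $s>0$, solve the sparse system
$$\begin{pmatrix}M_R&sI\\-sI&M_A\end{pmatrix}\begin{pmatrix}u_s\\v_s\end{pmatrix}=b,\qquad b\sim\mathcal N\left(0,\begin{pmatrix}M_R&0\\0&M_A\end{pmatrix}\right).$$
Take a weighted sum of independent solutions over polylogarithmically many values of $s$. Its upper half has covariance close to $C_\lambda$, and its lower half has covariance close to $C_\lambda^{-1}$.

**Proposition 3.3.** *Given the normalized instance, $\lambda$ and $\beta'\in(0,1/2]$, a randomized algorithm constructs in time $O\big(L\alpha^{-2}\log^5\frac{L}{\alpha\beta'}\big)$ a linear circuit that maps a standard normal vector to a pair $(u,v)\in\mathbb R^N\times\mathbb R^N$. With probability at least $1-\beta'$ over the construction, $X=\mathsf{Cov}(u)$ and $Y=\mathsf{Cov}(v)$ satisfy*
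$$(1-\alpha)C_\lambda\preceq X\preceq(1+\alpha)C_\lambda,\qquad(1-\alpha)C_\lambda^{-1}\preceq Y\preceq(1+\alpha)C_\lambda^{-1}.\tag{3}$$

One draw of $u$ gives an unbiased estimate of every query variance. One draw of $v$ does the same for the privacy cost of every cell. Algorithm 1 uses these estimates to update $\lambda$, and then moves the averaged noise to the input.

> **Algorithm 1: Boosted Sampling**
>
> **Input:** Targets, a factorization $W=RA$, and parameters $\kappa\ge1$ and $\eta,\beta\in(0,1/2]$.
>
> **Output:** A linear circuit $F$ for the noise, and a bound $\hat\Gamma$ on its cost.
>
> 1. Record $\Gamma_0=\Gamma(R,A)$ and normalize as in (1). Set
> $$\alpha=\frac{\eta}{100\sqrt\kappa},\qquad\vartheta=\frac{\alpha^2}8,\qquad T=\Big\lceil\frac{\ln(4|E|/\beta)}{\vartheta\alpha}\Big\rceil,\qquad\tau_e=0\ \ (e\in E).$$
> 2. For $t=1,\dots,T$:
>    - Set $\lambda_e\propto\exp(\vartheta\tau_e)$.
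>    - Build the circuit of Proposition 3.3 with $\beta'=\beta/(4T)$. Call its covariances $X_t$ and $Y_t$.
>    - Draw one pair $(u,v)$. Add $\sum_{j\in G}(r_j^\top u)^2$ to each $\tau_G$, and add $(a_i^\top v)^2$ to each $\tau_i$.
> 3. Set $\bar\tau=\max_e\tau_e/T$ and $\hat\gamma=(1+\alpha)^2(1-\alpha)^{-3}(\bar\tau+2\alpha)$.
> 4. Let $\bar Y=\frac1T\sum_tY_t$ and $J=A^\top\bar YA+\alpha I$. Build a circuit $Z\approx J^{-1}$ as in Appendix A.5.
> 5. Return $\hat\Gamma=\hat\gamma^2\Gamma_0$ and the circuit $F$ that computes
> $$z=(\hat\gamma\Gamma_0)^{-1/2}\,Z\Big(A^\top T^{-1/2}\sum_tv_t+\sqrt\alpha\,g'\Big).$$
> Here $v_t$ is a fresh draw from the $t$-th circuit and $g'$ is a fresh standard normal vector.

**Theorem 3.4 (Boosting).** *Let $W=RA$ be a factorization of size $L$ with $\Gamma(R,A)\le\kappa\Gamma$. Algorithm 1 does not read the data and runs in time*
$$O\left(L\,\Big(\frac{\sqrt\kappa}{\eta}\Big)^{7}\log^7\frac{L\kappa}{\eta\beta}\right).$$
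*This also bounds the size of the circuit $F$, and hence the time to sample the noise. With probability at least $1-\beta$, the covariance $\Sigma=FF^\top$ is positive definite, meets the targets, and satisfies*
$$\Gamma\le\mathsf{cost}(\Sigma)\le\hat\Gamma\le(1+\eta)\Gamma .$$

Once $F$ is fixed, the noise is exactly Gaussian. The numerical approximations affect only which covariance is chosen. The circuit can be published, and an analyst can compute the exact variance $\|F^\top w\|^2$ of any further query $w$ with one pass of the reversed circuit. The proof uses the hypothesis on $\kappa$ only for the bound $\hat\Gamma\le(1+\eta)\Gamma$. A wrong value of $\kappa$ therefore cannot harm privacy or accuracy.

### 3.3 Privacy property

When the budget is fixed in advance, we rescale the noise.

**Corollary 3.5.** *Under the hypotheses of Theorem 3.4, fix $\mu>0$ and release*
$$W\big(x+\mu^{-1}\hat\Gamma^{1/2}Fg\big)$$
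*for a fresh, secret standard normal vector $g$.*

1. *With probability at least $1-\beta$ over the design, this mechanism has $\mathsf{cost}\le\mu^2$ and $\mathsf{err}\le(1+\eta)\Gamma/\mu^2$. Every matrix mechanism of cost at most $\mu^2$ has $\mathsf{err}\ge\Gamma/\mu^2$.*
2. *The whole procedure, including publication of $F$, is $(\varepsilon,\delta_\mu(\varepsilon)+\beta)$-differentially private for every $\varepsilon\ge0$.*

Thus all targets are met when $\mu^2\ge(1+\eta)\Gamma$, and no matrix mechanism meets them when $\mu^2<\Gamma$.

At strong privacy levels, the benchmark $\Gamma$ also constrains biased and non-Gaussian mechanisms. The following statement combines known arguments [5, 14, 27]. We include it to interpret $\Gamma$ and do not claim it as new.

**Proposition 3.6.** *Let $\mathcal M$ be a $\rho$-zCDP mechanism on all nonnegative integer data vectors. Suppose that for every such $x$ and every group $G$,*
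$$\sum_{j\in G}c_j\,\mathbb E\big(\mathcal M(x)_j-w_j^\top x\big)^2\le1 .$$
*Then $2\rho\ge\ln(1+\Gamma)$.*

A successful design from Theorem 3.4 has $2\rho\le(1+\eta)\Gamma$. For $\Gamma\le1$, it is therefore within a factor $(1+\eta)(1+O(\Gamma))$ of every zCDP mechanism that is accurate on databases of all sizes.

### 3.4 Utility Analysis

It remains to supply good starting factorizations. The following condition does not involve the targets.

**Lemma 3.7.** *If $\|a_i\|^2\le k_A$ for all $i$ and $\|r_j\|^2\le k_R\|w_j\|_\infty^2$ for all $j$, then $\Gamma(R,A)\le k_Ak_R\,\Gamma$ for every system of targets.*

In particular, the lemma applies to any range-counting data structure in which each cell enters few stored sums and each query adds or subtracts few of them.

#### 3.4.1 Orthogonal range queries

Let each cell have a public location in $\mathbb R^d$. A box query sums the cells located in an axis-parallel box. The locations need not form a grid.

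**Theorem 3.8.** *Fix $d$. Consider $n\ge2$ locations in $\mathbb R^d$ and a list of $m$ nonzero queries, each given as a signed sum of at most $k$ box queries. For every system of targets and all $\eta,\beta\in(0,1/2]$, the conclusions of Theorem 3.4 and Corollary 3.5 hold with running time*
$$O_d\left((m+n)\;k^8\,\eta^{-7}\,(\log n)^{8d}\,\log^7\frac{k(m+n)}{\eta\beta}\right).$$

The case $k=1$ covers ordinary range queries and contingency tables with a fixed number of attributes. With $d=2$ it covers the geographic tables considered in the appendix of [11]. For singleton groups with unit weights, it gives a $(1+\eta)$-approximation of $\gamma_2(W)$ for any incidence matrix of points and boxes.

#### 3.4.2 Overlapping hierarchies

A hierarchy is a rooted tree whose leaves are the $n$ cells and whose internal nodes have at least two children. Its depth and degrees are unrestricted. A node query sums the leaves below a node.

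**Theorem 3.9.** *Consider $q$ hierarchies on the same $n\ge2$ cells and a list of $m$ nonzero queries, each given as a signed sum of at most $k$ node queries from any of them. For every system of targets and all $\eta,\beta\in(0,1/2]$, the conclusions of Theorem 3.4 and Corollary 3.5 hold with running time*
$$(m+n)\cdot\mathrm{poly}\Big(q,\ k,\ \tfrac1\eta,\ \log\tfrac{m+n}\beta\Big).$$

The spine can be one hierarchy, and each system of off-spine districts another. Alternatively, an off-spine region can be described by adding and removing $k$ spine nodes. In both cases all answers come from one perturbed table.

The gain over equal-variance noise can be large even for one hierarchy. Take the binary tree in which every internal node has a leaf child, with all variance targets equal to one. The cascade has cost $1+(n-1)/3$ [21]. The factorization used in Theorem 3.9 shows that $\Gamma=O(\log^2n)$.

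## 4 A brief review of related literature

*General optimization.* The matrix mechanism is due to Li et al. [24]. Yuan et al. [31] optimize its total squared error with Gaussian noise. Xiao et al. [29] formulate and solve the problem with per-query targets, which is the closest predecessor of Definition 2.2. See also [14, 27]. These methods work with dense matrices and need at least quadratic time for a full-rank workload.

*Scalable mechanisms.* Tree mechanisms [7, 13, 18] are fast but are not optimal for a given instance. HDMM [25] searches restricted families of factorizations. ResidualPlanner [30] and weighted Fourier factorizations [20] are optimal for marginals, and the latter also for cyclic product queries. For these workloads they also handle domains too large to list, which we do not. QuerySmasher [17] splits a total squared error objective into smaller problems, each of which is passed to a solver. For prefix sums with equal targets, explicit factorizations are optimal up to lower-order terms [12].

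Lebeda, Pagh and Sejer [21] extend Cascade Sampling to arbitrary trees and prove optimality for complete trees. They note that other factorizations can do better on unbalanced trees. We know of no earlier nearly linear time algorithm with a $1+\eta$ guarantee for arbitrary lists of multidimensional range queries, or for arbitrary targets on overlapping hierarchies.

*Techniques.* We use the following existing ideas.

- The trace norm dual of $\gamma_2$ appears in [22]. The matrix square root formula for the best response to given weights is used by Denisov et al. [10].
- Step 2 of Algorithm 1 is a multiplicative weights method [2]. Cohen et al. [8] drive such updates with Gaussian sketches to compute John ellipsoids.
- Quadrature for large matrix geometric means is studied in [15], and the convergence of the trapezoidal rule is classical [28].
- Lemma A.1 is the analysis of randomized coordinate descent from [23]. Musco et al. [26] use stochastic linear solvers to estimate trace norms.
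- Preconditioning a complex shift by a real one is a known device [3]. So is sampling a Gaussian by solving a system with a random right-hand side [19].

Our contribution is the regularization in Definition 3.1, the sampler that it makes possible, and the resulting boosting theorem.

## 5 Discussion and Future Work

Cascade Sampling is fast because its covariance has a closed form. Our results show that nearly linear time does not require a closed form. A sparse mechanism within a polylogarithmic factor of optimal is enough to reach a factor $1+\eta$, while keeping unbiasedness, consistency and transparency.

Several limits remain. We report no experiments, and with the present exponents the algorithm is not practical. It is open whether the dependence on $1/\eta$ can be made polylogarithmic, and whether the design can be made deterministic. Queries are listed explicitly, so the workload of all intervals has $m=\Theta(n^2)$. Our targets are upper bounds on variances. We do not enforce exact equality of variances, optimize the expected maximum error, or impose invariants and nonnegativity.

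## Appendix A. Technical proofs

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms. For $H\succ0$, put $\|y\|_H=\|H^{1/2}y\|$. The induced operator norm is $\|K\|_H=\|H^{1/2}KH^{-1/2}\|$. The $i$-th basis vector is $\mathbf 1_i$.

### A.1 Factorizations and covariances

For positive definite $Y$ and $J$,
$$J\succeq A^\top YA\quad\Longrightarrow\quad AJ^{-1}A^\top\preceq Y^{-1}.\tag{4}$$
Indeed, both inequalities say that $\|Y^{1/2}AJ^{-1/2}\|\le1$.

To verify Remark 2.4, let $W=RA$ and $\Sigma=(A^\top A+\theta I)^{-1}$. Since $w_j=A^\top r_j$, (4) gives $w_j^\top\Sigma w_j\le\|r_j\|^2$. Also $\mathsf{cost}(\Sigma)=\max_i\|a_i\|^2+\theta$. Letting $\theta\to0$ gives $\Gamma\le\Gamma(R,A)$. Conversely, $R=W\Sigma^{1/2}$ and $A=\Sigma^{-1/2}$ satisfy $\Gamma(R,A)=\mathsf{err}(\Sigma)\,\mathsf{cost}(\Sigma)$.

### A.2 Proof of Proposition 3.2

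Put $H=S_R+S_A+D$. By (1), $\mathrm{tr}(S_R+S_A)\le1$. Hence $\mathrm{tr}\,D\le2$ and $\mathrm{tr}\,H\le3$. The definitions give
$$\tfrac1NI\preceq H\preceq3I,\qquad\alpha^2H\preceq M_R\preceq H,\qquad\alpha^2H\preceq M_A\preceq H.\tag{5}$$
If $C_\lambda y=cy$ with $y\ne0$, then $c^2\,y^\top M_Ry=y^\top M_Ay$. So $c^2\in[\alpha^2,\alpha^{-2}]$, which proves the first claim.

Let $\Psi=M_R^{1/2}M_AM_R^{1/2}$. The defining equation gives
$$\mathrm{tr}(M_AC_\lambda^{-1})=\mathrm{tr}(M_RC_\lambda)=\mathrm{tr}\,\Psi^{1/2}.$$
Since $S_R\preceq M_R$ and $S_A\preceq M_A$, it suffices to show that $\mathrm{tr}\,\Psi^{1/2}\le(\gamma+5\alpha)/2$.

Let $Q$ be the $m\times m$ diagonal matrix with $Q_{jj}=\lambda_G$ for $j\in G$. Let $P=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ contain the cell weights. Define
$$B_R=Q^{1/2}R,\qquad B_A=P^{1/2}A^\top,\qquad E_R=\begin{pmatrix}B_A\\D^{1/2}\end{pmatrix},\qquad E_A=\begin{pmatrix}B_R\\D^{1/2}\end{pmatrix},$$
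$$F_R=\begin{pmatrix}B_R\\\alpha E_R\end{pmatrix},\qquad F_A=\begin{pmatrix}B_A\\\alpha E_A\end{pmatrix}.\tag{6}$$
Then $M_R=F_R^\top F_R$ and $M_A=F_A^\top F_A$. The matrices $F_RM_AF_R^\top$ and $\Psi$ have the same nonzero eigenvalues, so $\mathrm{tr}\,\Psi^{1/2}=\|F_RF_A^\top\|_*$.

Split $F_RF_A^\top$ into its four blocks and use $\|UV\|_*\le\|U\|_F\|V\|_F$. This gives
$$\mathrm{tr}\,\Psi^{1/2}\le\|B_RB_A^\top\|_*+\alpha\|B_R\|_F\|E_A\|_F+\alpha\|E_R\|_F\|B_A\|_F+\alpha^2\|E_R\|_F\|E_A\|_F .$$
We have $\|B_R\|_F^2+\|B_A\|_F^2\le1$, and $\|E_R\|_F^2$ and $\|E_A\|_F^2$ are at most $\mathrm{tr}\,H\le3$. The last three terms therefore sum to at most $\sqrt6\,\alpha+3\alpha^2\le5\alpha/2$.

The first term is $\|Q^{1/2}WP^{1/2}\|_*$. For any $\Sigma\succ0$, it is at most
$$\begin{aligned}\|Q^{1/2}W\Sigma^{1/2}\|_F\,\|\Sigma^{-1/2}P^{1/2}\|_F&\le\frac12\Big(\sum_G\lambda_G\sum_{j\in G}w_j^\top\Sigma w_j+\sum_i\lambda_i(\Sigma^{-1})_{ii}\Big)\\&\le\frac12\max\{\mathsf{err}(\Sigma),\mathsf{cost}(\Sigma)\}.\end{aligned}$$
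Taking the infimum over $\Sigma$ bounds it by $\gamma/2$. ∎

### A.3 Three numerical lemmas

**Lemma A.1 (Coordinate descent).** *Let $H=\Delta+B^\top B$ be $p\times p$, where $\Delta$ is positive diagonal and $\Delta_{ii}\ge\|B\mathbf 1_i\|^2$. For $\zeta,\beta'\in(0,1/2]$, one can construct in time $O\big((p+\mathrm{nnz}(B))\log\frac p{\zeta\beta'}\big)$ a linear circuit $Z$ such that $\|I-ZH\|_H\le\zeta$ with probability at least $1-\beta'$.*

*Proof.* Let $k=\lceil2\ln(2p/(\zeta^2\beta'))\rceil$, and draw $pk$ independent uniform indices. On input $b$, start from $y=0$. For each drawn index $i$ in turn, add $(b-Hy)_i/H_{ii}$ to $y_i$. For a fixed index sequence the result is linear in $b$; call it $Zb$. If we maintain $By$, a step at $i$ costs $O(1+\mathrm{nnz}(B\mathbf 1_i))$.

Let $f=H^{-1}b-y$ be the error. A step at $i$ lowers $\|f\|_H^2$ by $(Hf)_i^2/H_{ii}$. Since $H_{ii}\le2\Delta_{ii}$ and $\Delta^{-1}\succeq H^{-1}$, the expected decrease is at least
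$$\frac1{2p}\,f^\top H\Delta^{-1}Hf\ge\frac1{2p}\|f\|_H^2 .$$
The final error is $I-ZH$ applied to the initial error. Summing over an $H$-orthonormal basis of initial errors gives
$$\mathbb E\,\|H^{1/2}(I-ZH)H^{-1/2}\|_F^2\le p\exp(-k/2)\le\zeta^2\beta'/2 .$$
By Markov's inequality, the required bound fails with probability at most $\beta'/2$.

Each index is drawn $k$ times in expectation. By the Chernoff bound, some index is drawn more than $6k$ times with probability at most $p\,2^{-6k}\le\beta'/2$. In that case return $Z=0$. The time bound then always holds. ∎

**Lemma A.2 (Refinement).** *Suppose $\|I-ZK\|\le1-\delta$ in some induced operator norm, with $0<\delta<1$. For $\zeta\in(0,1)$, there is a circuit $Z'$ with $\|I-Z'K\|\le\zeta$ that applies $Z$ and $K$ at most $k=\lceil\delta^{-1}\ln(1/\zeta)\rceil$ times each.*

*Proof.* Run $k$ steps of $y\leftarrow y+Z(b-Ky)$ from $y=0$. The resulting map satisfies $I-Z'K=(I-ZK)^k$. ∎

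**Lemma A.3 (Quadrature).** *Let $0<y_0<y_1$ and $\alpha\le1/200$. There are $\nu=O\big(\log\frac1\alpha\,\log\frac{y_1}{\alpha y_0}\big)$ explicit nodes $0<s_l\le12\sqrt{y_1}/\alpha$ and weights $b_l>0$ such that*
$$\Big|\sqrt y\,\sum_l\frac{b_l}{y+s_l^2}-1\Big|\le\frac\alpha3\qquad\text{for all }y\in[y_0,y_1].$$

*Proof.* Put $\omega=1/\ln(1/\alpha)\le1/5$. For $l\in\mathbb Z$, let $s_l=\exp(l\omega)$ and $b_l=2\omega s_l/\pi$. With $y=\exp(2t)$,
$$\frac{\sqrt y\,b_l}{y+s_l^2}=\frac\omega\pi\,\mathrm{sech}(l\omega-t).$$
The Fourier transform of $\mathrm{sech}$ at $\xi$ is $\pi\,\mathrm{sech}(\pi\xi/2)$. By Poisson summation, the sum over all $l\in\mathbb Z$ equals
$$1+2\sum_{k\ge1}\mathrm{sech}(\pi^2k/\omega)\cos(2\pi kt/\omega).$$
This differs from one by at most $4\sum_{k\ge1}\alpha^{\pi^2k}\le\alpha/6$.

Keep only the nodes in $[\alpha\sqrt{y_0}/12,\ 12\sqrt{y_1}/\alpha]$. Every omitted term has $|l\omega-t|\ge\ln(12/\alpha)$. The omitted terms therefore sum to at most
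$$\frac{4\omega}{\pi(1-\exp(-\omega))}\cdot\frac\alpha{12}\le\frac\alpha6 .\qquad\blacksquare$$

### A.4 Proof of Proposition 3.3

Write $\Lambda=\log(L/(\alpha\beta'))$. We use $H$, $\Psi$ and the matrices (6) from Appendix A.2. The matrices in (6) have $O(L)$ nonzero entries and can be built in time $O(L)$. Products with $H$, $M_R$ and $M_A$ therefore cost $O(L)$.

**Step 1: a sampler that uses exact solves.** Put
$$K_s=\begin{pmatrix}M_R&sI\\-sI&M_A\end{pmatrix},\qquad B=\begin{pmatrix}F_R^\top&0\\0&F_A^\top\end{pmatrix}.$$
Then $BB^\top=(K_s+K_s^\top)/2\succ0$, so $K_s$ is invertible. For standard normal $g$, the vector $K_s^{-1}Bg$ has covariance
$$K_s^{-1}\,\frac{K_s+K_s^\top}2\,K_s^{-\top}=\frac{K_s^{-1}+K_s^{-\top}}2 .$$
By the Schur complement formula, its two diagonal blocks are
$$(M_R+s^2M_A^{-1})^{-1}=M_R^{-1/2}\,\Psi(\Psi+s^2I)^{-1}M_R^{-1/2},$$
$$(M_A+s^2M_R^{-1})^{-1}=M_R^{1/2}\,(\Psi+s^2I)^{-1}M_R^{1/2}.$$
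By (5), the spectrum of $\Psi$ lies in $[\alpha^4/N^2,\,9]$. Apply Lemma A.3 to this interval. It gives $\nu=O(\Lambda^2)$ nodes, all at most $36/\alpha$. Define the block row
$$U=\big[\sqrt{b_1}\,K_{s_1}^{-1}B\ \ \cdots\ \ \sqrt{b_\nu}\,K_{s_\nu}^{-1}B\big].$$
Recall that $C_\lambda=M_R^{-1/2}\Psi^{1/2}M_R^{-1/2}$ and $C_\lambda^{-1}=M_R^{1/2}\Psi^{-1/2}M_R^{1/2}$. Hence the diagonal blocks of $UU^\top$ lie within factors $1\pm\alpha/3$ of $C_\lambda$ and $C_\lambda^{-1}$, in the semidefinite order.

The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. Proposition 3.2 therefore gives $\|U\|^2\le3/\alpha$.

**Step 2: solving systems in $K_s$.** Fix a node $s$. Identify $(y_1,y_2)\in\mathbb R^{2N}$ with $y_1+\mathrm iy_2\in\mathbb C^N$, and extend the norms $\|\cdot\|_H$ and $\|\cdot\|_{H+sI}$ accordingly. Under this identification,
$$K^0:=\begin{pmatrix}H&sI\\-sI&H\end{pmatrix}\quad\text{acts as}\quad H-\mathrm isI .$$
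We invert $H+sI$, then $K^0$, then $K_s$.

*(a)* We have $H+sI=(D+sI)+B_R^\top B_R+B_A^\top B_A$, and $D$ dominates the diagonal of the last two terms. Lemma A.1, with failure probability $\beta'/\nu$, gives a circuit $Z_1$ of size $O(L\Lambda)$ with
$$\|I-Z_1(H+sI)\|_{H+sI}\le1/10 .$$
This is the only random step. Assume that it succeeds at every node, which has probability at least $1-\beta'$.

*(b)* The operator $(H+sI)^{-1}K^0$ is a function of $H$. On an eigenvalue $h$ of $H$ it acts as $(h-\mathrm is)/(h+s)$, which has modulus at most one. Moreover,
$$\Big|1-\frac{1+\mathrm i}2\cdot\frac{h-\mathrm is}{h+s}\Big|=\Big|\frac12-\frac{\mathrm i}2\cdot\frac{h-s}{h+s}\Big|\le\frac1{\sqrt2}.$$
Together with (a), this yields
$$\Big\|I-\frac{1+\mathrm i}2\,Z_1K^0\Big\|_{H+sI}\le\frac1{\sqrt2}+\frac1{10\sqrt2}<\frac45 .$$
Lemma A.2 gives a circuit $Z_2$ of size $O(L\Lambda^2)$ with
$$\|I-Z_2K^0\|_{H+sI}\le\frac{\alpha^2}{4\sqrt{1+sN}}.$$
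Since $H\preceq H+sI\preceq(1+sN)H$, it follows that $\|I-Z_2K^0\|_H\le\alpha^2/4$.

*(c)* The difference $K^0-K_s$ is block diagonal, with blocks $H-M_R$ and $H-M_A$. By (5), both lie between $0$ and $(1-\alpha^2)H$. Also
$$H^{1/2}(K^0)^{-1}H^{1/2}=(I-\mathrm isH^{-1})^{-1}$$
has norm at most one. Hence $\|I-(K^0)^{-1}K_s\|_H\le1-\alpha^2$, and so $\|(K^0)^{-1}K_s\|_H\le2$. The identity
$$I-Z_2K_s=\big(I-(K^0)^{-1}K_s\big)+(I-Z_2K^0)(K^0)^{-1}K_s$$
now gives $\|I-Z_2K_s\|_H\le1-\alpha^2/2$. By Lemma A.2, there is a circuit $Z^{(s)}$ of size $O(L\alpha^{-2}\Lambda^3)$ with
$$\|I-Z^{(s)}K_s\|_H\le\zeta:=\frac{\alpha^2}{30\sqrt{\nu N}} .$$
By (5), the Euclidean operator norm of $I-Z^{(s)}K_s$ is at most $\sqrt{3N}\,\zeta$.

**Step 3: the circuit.** Let $\hat U$ be $U$ with each $K_{s_l}^{-1}$ replaced by $Z^{(s_l)}$. Its size is $O(L\alpha^{-2}\Lambda^5)$. The $l$-th block of $U-\hat U$ is $I-Z^{(s_l)}K_{s_l}$ times the $l$-th block of $U$. Therefore
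$$\|U-\hat U\|\le\sqrt\nu\cdot\sqrt{3N}\,\zeta\cdot\sqrt{3/\alpha}=\alpha^{3/2}/10 .$$
Let $y$ be a unit vector supported on one half of the coordinates. By Step 1 and Proposition 3.2, $\|U^\top y\|^2\ge(1-\alpha/3)\alpha$. Hence $\|\hat U^\top y\|$ is within a factor $1\pm\alpha/9$ of $\|U^\top y\|$. Finally,
$$(1+\alpha/9)^2(1+\alpha/3)\le1+\alpha,\qquad(1-\alpha/9)^2(1-\alpha/3)\ge1-\alpha .$$
So $(u,v)=\hat Ug$ satisfies (3). ∎

### A.5 Proof of Theorem 3.4

We work in the normalized instance until the last step. Write $\Lambda=\log(L/(\alpha\beta))$, so that $T=O(\alpha^{-3}\Lambda)$.

For the analysis, whenever a circuit in Step 2 of the algorithm violates (3), replace it by an exact sampler for $C_\lambda$ and $C_\lambda^{-1}$. The modified run agrees with the actual run except with probability $\beta/4$. We may therefore assume that (3) holds in every round.

**Step 1: averaging over the rounds.** Define the loads in round $t$ by
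$$\ell_{t,G}=\sum_{j\in G}r_j^\top X_tr_j,\qquad\ell_{t,i}=a_i^\top Y_ta_i .$$
Let $\lambda_t$ be the weight vector of that round. By (1), (3) and Proposition 3.2,
$$\ell_{t,e}\le2/\alpha,\qquad\sum_e\lambda_{t,e}\,\ell_{t,e}\le(1+\alpha)(\gamma+5\alpha).\tag{7}$$

Let $\hat\ell_{t,e}$ be the amount added to $\tau_e$ in round $t$. Condition on the earlier rounds and on the circuit of round $t$, and drop the subscripts. Then $\hat\ell$ is the squared norm of a centered Gaussian vector. Its covariance has eigenvalues $\sigma_k\ge0$ with sum $\ell$. Since $\vartheta\ell\le\alpha/4$,
$$\mathbb E\exp(\vartheta\hat\ell)=\prod_k(1-2\vartheta\sigma_k)^{-1/2}\le(1-2\vartheta\ell)^{-1/2}\le1+\frac{\vartheta\ell}{1-2\vartheta\ell}\le1+(1+\alpha)\vartheta\ell,\tag{8}$$
$$\mathbb E\exp(-\vartheta\hat\ell)=\prod_k(1+2\vartheta\sigma_k)^{-1/2}\le(1+2\vartheta\ell)^{-1/2}\le\exp\big(-(1-\alpha)\vartheta\ell\big).\tag{9}$$

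Let $\Pi_t=\sum_e\exp(\vartheta\tau_e)$ after round $t$, so that $\Pi_0=|E|$. By the choice of $\lambda_t$, (7) and (8), the conditional expectation of $\Pi_t$ is at most
$$\Pi_{t-1}\Big(1+(1+\alpha)\vartheta\sum_e\lambda_{t,e}\,\ell_{t,e}\Big)\le\Pi_{t-1}\exp\big(\vartheta(1+\alpha)^2(\gamma+5\alpha)\big).$$
Markov's inequality and the choice of $T$ show that, except with probability $\beta/4$,
$$\bar\tau\le(1+\alpha)^2(\gamma+5\alpha)+\alpha.\tag{10}$$

By (9), for each $e$ the process $\exp\big(\vartheta\sum_{t'\le t}((1-\alpha)\ell_{t',e}-\hat\ell_{t',e})\big)$ is a supermartingale starting at one. Apply Markov's inequality and a union bound over $E$. Except with probability $\beta/4$,
$$\frac1T\sum_t\ell_{t,e}\le\frac{\bar\tau+\alpha}{1-\alpha}\qquad\text{for all }e\in E.\tag{11}$$

**Step 2: the covariance $J^{-1}$.** The matrix inverse is operator convex. With (3), this gives
$$\bar Y^{-1}\preceq\frac1T\sum_tY_t^{-1}\preceq(1-\alpha)^{-2}\,\frac1T\sum_tX_t .$$
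By (4), $w_j^\top J^{-1}w_j\le r_j^\top\bar Y^{-1}r_j$. Also $J_{ii}=a_i^\top\bar Ya_i+\alpha$. Hence (11) yields
$$\mathsf{err}(J^{-1})\le\frac{\bar\tau+\alpha}{(1-\alpha)^3},\qquad\mathsf{cost}(J^{-1})\le\frac{\bar\tau+2\alpha}{1-\alpha}.\tag{12}$$

**Step 3: the circuit $Z$.** Let $H_0=I+A^\top A$. By (3) and Proposition 3.2,
$$\frac\alpha2H_0\preceq J\preceq\frac2\alpha H_0 .$$
Since $\|a_i\|\le1$, Lemma A.1 applies to $H_0$. Except with probability $\beta/4$, it gives a circuit $Z_0$ of size $O(L\Lambda)$ with $\|I-Z_0H_0\|_{H_0}\le\alpha^2/8$. Write
$$I-\frac\alpha2Z_0J=\Big(I-\frac\alpha2H_0^{-1}J\Big)+\frac\alpha2\,(H_0^{-1}-Z_0)J .$$
In the norm $\|\cdot\|_J$, the first term is at most $1-\alpha^2/4$. The second is at most
$$\frac\alpha2\,\|J^{1/2}H_0^{-1/2}\|^2\;\|I-Z_0H_0\|_{H_0}\le\frac{\alpha^2}8 .$$
Lemma A.2 now gives a circuit $Z$ with $\|I-ZJ\|_J\le\alpha$, using $O(\alpha^{-2}\Lambda)$ products with $Z_0$ and $J$.

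The vector to which $Z$ is applied in Step 5 of the algorithm has covariance $J$. Its image has covariance $\Sigma_0=ZJZ^\top$. The matrix $V=J^{1/2}ZJ^{1/2}$ satisfies $\|I-V\|\le\alpha$ and $J^{1/2}\Sigma_0J^{1/2}=VV^\top$. Therefore
$$(1-\alpha)^2J^{-1}\preceq\Sigma_0\preceq(1+\alpha)^2J^{-1}.$$
Together with (12), this shows that $\Sigma_0\succ0$, $\mathsf{err}(\Sigma_0)\le\hat\gamma$ and $\mathsf{cost}(\Sigma_0)\le\hat\gamma$.

**Step 4: undoing the normalization.** The output covariance is $\Sigma=\Sigma_0/(\hat\gamma\Gamma_0)$. In the original instance it has $\mathsf{err}(\Sigma)\le1$ and $\mathsf{cost}(\Sigma)\le\hat\gamma^2\Gamma_0=\hat\Gamma$. The definition of $\Gamma$ then gives $\mathsf{cost}(\Sigma)\ge\Gamma$.

By (10), and because $\gamma\le1$ and $\alpha\le1/200$,
$$\hat\gamma\le\frac{(1+\alpha)^4}{(1-\alpha)^3}(\gamma+8\alpha)\le(1+8\alpha)(\gamma+8\alpha)\le\gamma+17\alpha .$$
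The hypothesis and (2) give $\gamma\ge\kappa^{-1/2}$. So $\hat\gamma\le(1+0.17\eta)\gamma$, and
$$\hat\Gamma\le(1+\eta)\gamma^2\Gamma_0=(1+\eta)\Gamma .$$
The four failure probabilities sum to $\beta$.

**Step 5: running time.** The $T$ rounds cost $O(L\alpha^{-5}\Lambda^6)$. Each $Y_t$ is the product of the $v$-part of the $t$-th circuit with its transpose. So a product with $J$ also costs $O(L\alpha^{-5}\Lambda^6)$. The circuit $Z$ uses $O(\alpha^{-2}\Lambda)$ such products. The total is $O(L\alpha^{-7}\Lambda^7)$, which is the stated bound. ∎

### A.6 Proofs of the privacy statements

*Proof of Corollary 3.5.* Multiplying $\Sigma$ by $\hat\Gamma/\mu^2$ multiplies $\mathsf{err}$ by this factor and divides $\mathsf{cost}$ by it. This gives the upper bounds in part 1. The lower bound follows from Remark 2.4.

For part 2, the design has the same distribution on every database. Conditioned on any successful design, the release is $(\varepsilon,\delta_\mu(\varepsilon))$-differentially private. Averaging over designs adds at most $\beta$ to the second parameter. ∎

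*Proof of Proposition 3.6.* Let $P_x$ be the law of $\mathcal M(x)$. Draw $x$ uniformly from $\{0,\dots,K-1\}^n$ and then draw $y\sim P_x$. Define
$$\xi_j=y_j-w_j^\top x,\qquad\chi_i=\frac{dP_{x+\mathbf 1_i}}{dP_x}(y)-1 .$$
By zCDP, the Rényi divergence of order two between neighbors is at most $2\rho$. Hence $\mathbb E\chi_i^2\le\exp(2\rho)-1$.

Let $b_j(x)$ be the bias of coordinate $j$ at $x$. The accuracy assumption gives $|b_j(x)|\le c_j^{-1/2}$. We have
$$\mathbb E[\xi_j\chi_i\mid x]=W_{ji}+b_j(x+\mathbf 1_i)-b_j(x).$$
The bias terms telescope when we average over $x_i$. So the vector $\tilde w_j=\mathbb E[\xi_j\chi]$ satisfies $\|\tilde w_j-w_j\|_\infty\le2c_j^{-1/2}/K$.

Fix $\theta>0$ and put $J=\mathbb E[\chi\chi^\top]+\theta I$. By Cauchy–Schwarz, $(f^\top\tilde w_j)^2\le\mathbb E\xi_j^2\cdot f^\top Jf$ for every vector $f$. Therefore $\tilde w_j^\top J^{-1}\tilde w_j\le\mathbb E\xi_j^2$.

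Since $J^{-1}\preceq I/\theta$, it follows that $\mathsf{err}(J^{-1})\le1+o(1)$ as $K\to\infty$. Also $\mathsf{cost}(J^{-1})\le\exp(2\rho)-1+\theta$. Letting $K\to\infty$ and then $\theta\to0$ gives $\Gamma\le\exp(2\rho)-1$. ∎

### A.7 Proofs of the utility statements

*Proof of Lemma 3.7.* By Cauchy–Schwarz, $W_{ji}^2\le(w_j^\top\Sigma w_j)(\Sigma^{-1})_{ii}$ for all $i$, $j$ and $\Sigma\succ0$. Hence
$$\mathsf{err}(\Sigma)\,\mathsf{cost}(\Sigma)\ge\max_G\sum_{j\in G}c_j\|w_j\|_\infty^2\ge\frac{\Gamma(R,A)}{k_Ak_R}.\qquad\blacksquare$$

In the next two proofs, let $h=\lceil\log_2n\rceil$. Every subinterval of $\{1,\dots,2^h\}$ is a disjoint union of at most $2h$ dyadic intervals, and every position lies in $h+1$ dyadic intervals. Each query is a nonzero integer vector, so $\|w_j\|_\infty\ge1$.

*Proof of Theorem 3.8.* We use the classical range tree. Replace each coordinate of each location by its rank, breaking ties arbitrarily. Every box becomes a product of rank intervals. Let the rows of $A$ be the indicators of those products of dyadic intervals that contain a location. Then $\|a_i\|^2=(h+1)^d$.

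Each box query is a sum of at most $(2h)^d$ distinct rows of $A$. For a signed sum of at most $k$ boxes, this gives a coefficient vector $r_j$ with $\|r_j\|^2\le k^2(2h)^d$ and at most $k(2h)^d$ nonzero entries. By Lemma 3.7 we may take
$$\kappa=k^2\big(2h(h+1)\big)^d,\qquad L=O_d\big((km+n)h^d\big).$$
Sorting and binary search construct $R$ and $A$ in time $O_d(L\log L)$. Now apply Theorem 3.4. ∎

*Proof of Theorem 3.9.* Order the leaves of each hierarchy by depth-first search. Every node is then an interval in the corresponding order. Let the rows of $A$ be the indicators of the nonempty dyadic intervals in all $q$ orders. Then $\|a_i\|^2=q(h+1)$.

Each node query is a sum of at most $2h$ distinct rows, so $\|r_j\|^2\le2hk^2$. Apply Lemma 3.7 and Theorem 3.4 with
$$\kappa=2qk^2h(h+1),\qquad L=O\big((qn+km)h\big).\qquad\blacksquare$$

## Appendix B. Generalizations

The privacy requirement can also vary from cell to cell. Given $\mu_1,\dots,\mu_n>0$, replace the cost by $\max_i(\Sigma^{-1})_{ii}/\mu_i^2$.

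**Corollary B.1.** *Fix $d$, and suppose each query is a single nonempty box. For any cell budgets and any targets, one can find with probability at least $1-\beta$ an input perturbation that meets the targets and whose modified cost is within a factor $1+\eta$ of the infimum over Gaussian input perturbations. The running time is that of Theorem 3.8 with $k=1$.*

*Proof.* Let $\Delta=\mathrm{diag}(\mu_i)$, $\tilde W=W\Delta^{-1}$ and $\tilde\Sigma=\Delta\Sigma\Delta$. Query variances are unchanged by this substitution, and $\mathsf{cost}(\tilde\Sigma)$ is the modified cost of $\Sigma$.

Take the $0/1$ matrices $R$ and $A$ from the proof of Theorem 3.8. For each dyadic box $b$, let $s_b$ be the least $\mu_i$ among its cells. Put
$$\tilde A_{bi}=A_{bi}\,s_b/\mu_i,\qquad\tilde R_{jb}=R_{jb}/s_b .$$
Then $\tilde R\tilde A=\tilde W$ and $0\le\tilde A_{bi}\le1$. If $R_{jb}=1$, then $b$ is contained in query $j$, so $\tilde R_{jb}\le\|\tilde w_j\|_\infty$. Lemma 3.7 therefore gives the same $\kappa$ as before. Apply Theorem 3.4 to $\tilde W$ and multiply the resulting noise by $\Delta^{-1}$. ∎
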